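# ROBUST BAYESIAN BOUNDS UNDER GENERALIZED MOMENT CONDITIONS: RATES UNIFORM IN THE SAMPLE SIZE FOR REGULAR CLASSES AND PEAKED LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

Betrò and Guglielmi (1996) enclose the supremum of a posterior expectation over a generalized moment class between two linear programs, and obtain convergence for a fixed likelihood and a real parameter. We give a version of their procedure whose rate depends neither on the data nor on the sample size. The parameter ranges over a cube in $\mathbb R^d$, the function of interest is Lipschitz and the moment functions are piecewise $C^1$. The moment values must be regular, a generic property for piecewise $C^\infty$ moment functions. The likelihood must have a single peak, in a quantitative sense that an exponential family in its natural parameter satisfies uniformly. After $N$ stages the two bounds then differ by $O(N^{-1/d})$ if the moment functions are continuous, and by $O(N^{-1/d}\log N)$ if they jump. For an arbitrary continuous likelihood whose extrema on each cell are available, the order $N^{-1/d}$ holds on average over interior moment values.

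*AMS subject classification.* Primary 62F15; secondary 62F35, 90C34.

*Key words.* Bayesian robustness, generalized moment conditions, semi-infinite linear programming, uniform rate of convergence.

**1. Introduction.** When prior information consists of finitely many conditions $\int H_i\,d\pi\le\alpha_i$, a robust Bayesian analysis needs the supremum $G^*$ of a posterior expectation over all priors satisfying them. Betrò, Męczarski and Ruggeri (1994) reduced this task to finite dimensional global optimization. Betrò and Guglielmi (1996), hereafter BG, obtained guaranteed bounds from two linear programs built on an adaptively refined partition. They sketched a proof that both bounds tend to $G^*$ when the parameter lies in a compact interval. Their argument uses semicontinuity, a condition bounding the mass of the linearized measures, and the exchange method of Hu (1990). It concerns one fixed likelihood and gives no rate.

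The semi-infinite programming approach was developed further by Betrò and Guglielmi (2000) and Betrò (2009). Rates are known for related problems:

- Still (2001) bounds the discretization error of a fixed semi-infinite program in terms of the mesh.
- Flinth, de Gournay and Weiss (2023) prove eventual linear convergence of adaptive refinement for nondegenerate total variation problems, with constants depending on the instance.
- Salako and Muhammad (2026, Propositions 2.4–2.6) treat ratios of expectations under prescribed marginals. Their error bounds contain inverse powers of the infimum of the function in the denominator.

Likewise, the stability bounds for posteriors in Sprungk (2020) deteriorate as the marginal likelihood decreases. Such constants are a real obstacle here. In the usual models a moment class contains priors whose marginal likelihood, relative to the maximum likelihood, is exponentially small in the sample size. Moreover, the upper program of BG can need a number of cells of order $n^d$ to reach a fixed accuracy when the log-likelihood has slope $n$ (Example 1).

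We show that this dependence can be removed. Let the parameter space be a cube, the function of interest Lipschitz, the moment functions piecewise $C^1$, and the interval bounds accurate to first order. For regular moment values and peaked likelihoods, both defined in Section 5, cells of size $h$ give a bracket of width $O(h)$, or $O(h\log(1/h))$ if the moment functions jump (Theorem 1). The constant does not depend on how sharp the peak is, and both orders in $h$ are attained. For arbitrary continuous likelihoods with known extrema on the cells, the order $h$ holds on average over interior moment values (Theorem 2). We know of no earlier rate for this problem that is uniform in the data and the sample size. Our smoothness assumptions are stronger than the semicontinuity used by BG.

The main step is to compensate the rounding error, however large its effect on the likelihood, by moving a small part of each favourable atom towards the peak. Several other ingredients are borrowed. Using both extremes of the likelihood on a cell is familiar from quantile classes (Moreno and Cano, 1991). Priors that avoid the peak except for one atom underlie the brittleness results of Owhadi, Scovel and Sullivan (2015). Our regular values adapt the regular moment sequences of di Dio and Schmüdgen (2018), who also apply Sard's theorem to them.

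Section 2 fixes the setting. The two programs are given in Section 3 and the refinement rule in Section 4. Section 5 introduces the hypotheses, and Section 6 proves the uniform rate. Section 7 deals with arbitrary continuous likelihoods, and Section 8 shows by examples what cannot be improved.

**2. The problem.** Let $\Theta=[0,1]^d$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The cube is divided into $P$ closed boxes with nonempty disjoint interiors, called *pieces*. The function $H=(H_1,\dots,H_m)$ is $C^1$ on each piece, boundary included, and may jump between pieces, as it does for bounds on quantiles. A point shared by several pieces is counted once for each. Priors are thus probability measures on the disjoint union of the pieces.

Let $M\ge1$ bound the diameter of $H(\Theta)$ and the Lipschitz constant of $H$ on each piece. If $H$ is continuous, it is $M$-Lipschitz on $\Theta$. The likelihood $l$ is continuous, nonnegative and not identically zero. The function of interest $g$ is 1-Lipschitz on each piece and has oscillation at most 1 on $\Theta$.

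We allow $p$ inequalities and $m-p$ equalities. Put
$$D=\{z\in\mathbb R^m: z_i\ge0\ (i\le p),\ z_i=0\ (i>p)\},\qquad Y=\{y\in\mathbb R^m:y_i\ge0\ (i\le p)\},$$
$$\Delta(\pi,\alpha)=\operatorname{dist}\Big(\alpha-\int H\,d\pi,\ D\Big),\qquad \Gamma(\alpha)=\{\pi:\Delta(\pi,\alpha)=0\}.$$
The set $\Omega=\{\alpha:\Gamma(\alpha)\ne\emptyset\}=\operatorname{conv}H(\Theta)+D$ is closed and convex. We wish to compute
$$G^*(\alpha)=\sup\Big\{F(\pi):\pi\in\Gamma(\alpha),\ \int l\,d\pi>0\Big\},\qquad F(\pi)=\frac{\int gl\,d\pi}{\int l\,d\pi}.$$
The infimum is obtained by changing the sign of $g$. By Carathéodory's theorem it suffices to consider *discrete*, that is finitely supported, priors. A constant said to depend on $H$ may also depend on $d$, $p$ and the pieces.

The following form of the cancellation law of Rådström (1952) turns approximate feasibility into exact feasibility.

LEMMA 1. *Let $\mathcal P$ be a convex set of priors and let $\delta>0$. Suppose that for every $\beta$ with $\|\beta-\alpha\|\le2\delta$ some $\pi\in\mathcal P$ has $\Delta(\pi,\beta)\le\delta$. Then $\mathcal P$ meets $\Gamma(\alpha)$.*

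PROOF. Otherwise $\alpha$ lies outside the convex set $Z=\{\int H\,d\pi:\pi\in\mathcal P\}+D$. Some unit vector $y$ then satisfies $y\cdot z\ge y\cdot\alpha$ on $Z$. The point $\beta=\alpha-2\delta y$ is at distance at least $2\delta$ from $Z$, a contradiction. ∎

**3. Two finite dimensional problems.** Divide the pieces into closed boxes $\Theta_j$, called *cells*, with centres $\theta_j$ and longest sides $h_j$. Suppose that on $\Theta_j$ we have bounds
$$\underline H_j\le H\le\overline H_j,\qquad g\le\overline g_j,\qquad 0\le\underline l_j\le l\le\overline l_j .$$
We assume throughout that, for a constant $A\ge1$,
$$\|\overline H_j-\underline H_j\|\le Ah_j,\qquad \overline g_j-\min_{\Theta_j}g\le Ah_j. \tag{1}$$
The values at the centres and the Lipschitz constants suffice to produce such bounds.

The *upper program* has two variables $\nu_j^-,\nu_j^+\ge0$ for each cell. With $\nu_j=\nu_j^-+\nu_j^+$, it is
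$$U=\max\sum_j\overline g_j\,(\underline l_j\nu_j^-+\overline l_j\nu_j^+) \tag{2}$$
subject to
$$\sum_j(\underline l_j\nu_j^-+\overline l_j\nu_j^+)=1,\qquad \sum_j(\underline H_{ij}-\alpha_i)\nu_j\le0\ \ (i\le m),\qquad \sum_j(\overline H_{ij}-\alpha_i)\nu_j\ge0\ \ (i>p).$$

To see that $U\ge G^*(\alpha)$, take $\pi\in\Gamma(\alpha)$ with $\int l\,d\pi>0$ and put $\nu=\pi/\int l\,d\pi$, as in BG and Charnes and Cooper (1962). Assign each boundary point to one cell. Since $\int_{\Theta_j}l\,d\nu$ lies between $\underline l_j\nu(\Theta_j)$ and $\overline l_j\nu(\Theta_j)$, it equals $\underline l_j\nu_j^-+\overline l_j\nu_j^+$ for some splitting $\nu(\Theta_j)=\nu_j^-+\nu_j^+$. These variables are feasible and have objective at least $F(\pi)$.

Conversely, take a feasible point of (2), and let $\pi$ be any prior that places in each $\Theta_j$ a mass proportional to $\nu_j$. It violates the $i$-th condition by at most the weighted mean of $\overline H_{ij}-\underline H_{ij}$. Hence
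$$\Delta(\pi,\alpha)\le A\max\{h_j:\nu_j>0\}. \tag{3}$$

For comparison, when $p=m$ and $g^*\ge\max_j\overline g_j$, the upper program of BG is
$$\max\Big\{g^*+\sum_j(\overline g_j-g^*)\underline l_j\nu_j:\ \nu_j\ge0,\ \sum_j\overline l_j\nu_j=1,\ \sum_j(\underline H_j-\alpha)\nu_j\le0\Big\}. \tag{4}$$
Dividing the $\nu_j$ of (2) by $\sum_j\overline l_j\nu_j\ge1$ gives a feasible point of (4) with at least the same objective. So (2) is never the worse bound.

The *lower program* is that of BG, on a finite grid $X$ containing the centres:
$$V=\max\Big\{\sum_{\theta\in X}g(\theta)l(\theta)\eta_\theta:\ \eta_\theta\ge0,\ \sum_{\theta\in X}l(\theta)\eta_\theta=1,\ \sum_{\theta\in X}(\alpha-H(\theta))\eta_\theta\in D\Big\}. \tag{5}$$
We set $V=-\infty$ if it is infeasible. Clearly $V\le G^*(\alpha)$. If (5) is feasible, linear programming duality provides $y\in Y$ such that
$$v(\theta)=(V-g(\theta))\,l(\theta)+y\cdot(H(\theta)-\alpha)$$
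is nonnegative on $X$.

**4. Refining the partition.** The first partition consists of the pieces. At each stage both programs are solved, and a lower bound for $v$ on each cell is computed from the interval bounds. A cell is *active* if $\nu_j>0$ in the solution of (2), or if its lower bound for $v$ is negative. If (5) is infeasible, all cells are active.

We then bisect all sides of an active cell with largest $h_j$. Giving priority to the largest candidates is the rule of Flinth, de Gournay and Weiss (2023). Other cells may be bisected too, for instance, as in BG, those carrying a basic solution of (2), of which there are at most $2m+1$. With a bounded number of bisections per stage, $N$ stages create $O(N)$ cells. Let $\overline G_N$ be the least $U$ and $\underline G_N$ the greatest $V$ found in the first $N$ stages.

Two properties of this rule will be used. First, a cell obtained by $k$ bisections has sides at most $2^{-k}$. Fewer than $2Ph^{-d}$ cells with $h_j>h$ can therefore ever occur. So at one of the first $N$ stages all active cells have sides at most
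$$h(N)=(2P/N)^{1/d}. \tag{6}$$

Second, call a set *$h$-dense* if every point of a piece is within distance $h$ of a point of the set in the same piece. If all active cells have sides at most $h$, the union $S$ of $X$ and the inactive cells is $h$-dense. Moreover,
$$V\ge F(\pi)\quad\text{for every }\pi\in\Gamma(\alpha)\text{ carried by }S\text{ with }\int l\,d\pi>0. \tag{7}$$
Indeed, if (5) is feasible then $v\ge0$ on $S$, and $0\le\int v\,d\pi\le\int(V-g)l\,d\pi$. If (5) is infeasible, then $S=X$ and no such $\pi$ exists.

**5. Regular classes and peaked likelihoods.** For $y\in Y$ put
$$\chi(y,\theta)=\max_{\theta'}\ \nabla(y\cdot H)(\theta)\cdot(\theta-\theta'),$$
where $\theta'$ ranges over the piece of $\theta$. This function is continuous and nonnegative. It vanishes exactly when $\theta$ is stationary for the minimization of $y\cdot H$ on its piece. Let
$$J(y,\pi,\alpha)=\int\big\{|y\cdot(H-\alpha)|+\chi(y,\cdot)\big\}\,d\pi .$$
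We call $\alpha\in\Omega$ *singular* if $J(y,\pi,\alpha)=0$ for some $y\in Y\setminus\{0\}$ and some $\pi\in\Gamma(\alpha)$. Otherwise $\alpha$ is *regular*. The notion involves neither $l$ nor $g$.

LEMMA 2. *(a) Regular points are interior to $\Omega$.*

*(b) If $H$ is $C^\infty$ on each piece, almost every point of $\Omega$ is regular.*

*(c) For the ordinary moment equalities $\int\theta^i\,d\pi=\alpha_i$, $i=1,\dots,m$, on the single piece $[0,1]$, every interior point of $\Omega$ is regular.*

PROOF. (a) At a boundary point $\alpha$ there is $y\ne0$ with $y\cdot\beta\ge y\cdot\alpha$ on $\Omega$. Then $y\in Y$ and $y\cdot H\ge y\cdot\alpha$ everywhere. Any $\pi\in\Gamma(\alpha)$ is carried by the points where equality holds. These points minimize $y\cdot H$, so $J=0$.

(b) Let $\alpha$ be singular. By Carathéodory's theorem, $\alpha=\sum_{k}\pi_kH(\xi_k)+z$, with $z\in D$ and at most $m+1$ positive weights summing to one, where $y\cdot H(\xi_k)=y\cdot\alpha$ and $\chi(y,\xi_k)=0$. Then $y\cdot z=0$, so $y_i=0$ whenever $z_i>0$.

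Let the weights vary in the open simplex, each $\xi_k$ in the relatively open face of its piece containing it, and the positive coordinates of $z$ in $(0,\infty)$. The derivative of the resulting smooth map into $\mathbb R^m$ has range orthogonal to $y$. Thus $\alpha$ is a critical value of one of finitely many $C^\infty$ maps. Such values form a null set (Sard, 1942).

(c) If $\alpha$ is singular, $y\cdot(H-\alpha)$ is a nonzero polynomial of degree at most $m$. It vanishes on the support of $\pi$, doubly at interior points. Multiply the factors $(\theta-\xi)^2$ over the interior atoms $\xi$, and include $\theta$ if $0$ is an atom and $1-\theta$ if $1$ is an atom. The product is nonconstant, has degree at most $m$, is nonnegative on $[0,1]$ and has zero integral. It defines a hyperplane supporting $\Omega$ at $\alpha$. ∎

At a regular point, small violations can be repaired without putting mass in new regions. A *$t$-deformation* of a discrete prior is obtained as follows: split each atom into finitely many parts, move each part by at most $t$ within its piece, multiply its mass by a factor in $[e^{-t},e^t]$, and normalize. The next lemma is a stability result of the kind introduced by Robinson (1976).

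LEMMA 3. *Let $\alpha$ be regular. There are $r,B>0$ such that, if $\|\beta-\alpha\|\le r$, $0<\delta\le r$, and $\pi$ is discrete with $\Delta(\pi,\beta)\le\delta$, then some $B\delta$-deformation of $\pi$ belongs to $\Gamma(\beta)$.*

PROOF. The priors form a weakly compact set and $J$ is continuous. Hence there are $\gamma,r>0$ such that $J(y,\pi,\beta)\ge\gamma$ whenever $y\in Y$, $\|y\|=1$, $\|\beta-\alpha\|\le r$ and $\Delta(\pi,\beta)\le r$.

Put $t=2\delta/\gamma$, and decrease $r$ so that $t\le1/2$. Consider the unnormalized measures $\mu$ obtained from $\pi$ by splitting atoms, moving the parts by at most $t$ within their pieces, and using factors in $[1-t,1+t]$. Because splitting is allowed, the vectors $\int(H-\beta)\,d\mu$ form a compact convex set $Z$.

Fix a unit vector $y\in Y$. Move each atom $\theta$ to $\theta+t(\theta'-\theta)$, where $\theta'$ attains $\chi(y,\theta)$, and use the factor $1-t\operatorname{sign}\{y\cdot(H(\theta)-\beta)\}$. Since the derivatives of $H$ are uniformly continuous on the pieces,
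$$y\cdot\int(H-\beta)\,d\mu=y\cdot\int(H-\beta)\,d\pi-tJ(y,\pi,\beta)+o(t)\le\delta-\gamma t+o(t),$$
uniformly in $y$, $\pi$ and $\beta$. The right side is $-\gamma t/2+o(t)$, which is negative if $r$ is small enough.

If $Z$ missed the closed cone $-D$, strict separation would give a unit $y\in Y$ positive on all of $Z$. So $Z$ meets $-D$, and normalizing the corresponding $\mu$ gives a prior in $\Gamma(\beta)$. As $[1-t,1+t]\subset[e^{-2t},e^{2t}]$, we may take $B=4/\gamma$. ∎

We turn to the likelihood. For positive $l$ write $u=\log(\max l/l)$. Given $w,c\in(0,1]$, we say that $l$ is *peaked*, and write $l\in\mathcal L(w,c)$, if there is a *scale* $n\ge1$ such that L1 holds and, in case $n>1/c$, so do L2 and L3.

L1: $|u(\theta)-u(\theta')|\le n|\theta-\theta'|$ for all $\theta,\theta'$.

L2: every cube of side $w$ in $\Theta$ contains a point where $u\ge3cn$.

L3: if $u(\theta)\ge cn$ and $0<\rho\le c$, some $\theta'$ with $|\theta'-\theta|\le\rho$ has $u(\theta')\le u(\theta)-cn\rho$.

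L2 excludes a flat top, and L3 excludes secondary modes well below the maximum. The scale plays the part of the sample size and is unbounded within the class.

LEMMA 4. *Let $u$ be convex and $C^2$, with $\max_\Theta\operatorname{tr}\nabla^2u\le\kappa\min_\Theta\operatorname{tr}\nabla^2u$ for some $\kappa\ge1$. Then $l\in\mathcal L(w,c)$ for every $w\in(0,1]$, with $c=w^2/(30d^2\kappa)$ and $n=\max(1,\operatorname{Lip}u)$.*

PROOF. For L3, move from $\theta$ a fraction $\rho$ of the way to a minimizer of $u$. By convexity, $u$ decreases by at least $\rho u(\theta)$.

For L2, let $a=\max\operatorname{tr}\nabla^2u$, and let $u_1$ be the maximum of $u$ on a cube of side $w$ and centre $\theta_0$. Convexity and $u\ge0$ give $u_1\ge(w/2)|\partial_iu(\theta_0)|$ for each $i$. The function $u-a\|\theta-\theta_0\|^2/(2d\kappa)$ is subharmonic, so the maximum principle on the inscribed ball gives $u_1\ge aw^2/(8d\kappa)$. The Hessian is positive semidefinite, so the absolute values of its entries sum to at most $da$. Hence
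$$\operatorname{Lip}u\le\sum_i|\partial_iu(\theta_0)|+da\le10d^2\kappa\,u_1/w^2=u_1/(3c).\qquad∎$$

Consider a nondegenerate exponential family, with $\Theta$ in the interior of the natural parameter space. Then $\nabla^2u$ is the sample size times a fixed matrix function, so one $\kappa$ serves for all sample sizes and all data. In logistic and Poisson regression with canonical link and covariate vectors of $\ell^1$ norm at most $b$, each observation's contribution to the trace varies over $\Theta$ by a factor at most $e^b$. Thus $\kappa=e^b$ serves for all such designs.

**6. Uniform convergence of the bounds.** In addition to (1), we use the following conditions.

C1: $\alpha$ is regular.

C2: $g$ is 1-Lipschitz on the whole of $\Theta$.

C3: $l\in\mathcal L(w,c)$, with scale $n$.

C4: $\overline l_j\le e^{Anh_j}\underline l_j$ for every cell.

Condition C4 is met by the bounds $l(\theta_j)e^{\pm nh_j/2}$. It does not require $nh_j$ to be small. Put
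$$\Lambda(h)=1\ \text{ if $H$ is continuous},\qquad\Lambda(h)=\log(1/h)\ \text{ otherwise}.$$

THEOREM 1. *Assume C1. There is $w>0$, depending only on $H$ and $\alpha$, with the following property. For every $c\in(0,1]$ there are $K,h_0>0$, depending only on $H,\alpha,c,A$, such that under C2–C4*
$$V\le G^*(\alpha)\le U\le V+Kh\Lambda(h)$$
*at every stage whose active cells have sides at most $h\le h_0$. In particular, as soon as $h(N)\le h_0$,*
$$\overline G_N-\underline G_N\le K\,h(N)\,\Lambda(h(N)),\qquad h(N)=(2P/N)^{1/d}.$$

To keep track of errors in the likelihood, define
$$\psi_t(z)=e^tz^+-z^-,\qquad\Phi(\pi;\lambda,t)=\int\psi_t(g-\lambda)\,l\,d\pi .$$
The function $\Phi$ is nonincreasing in $\lambda$ and nondecreasing in $t$, and $\Phi(\pi;\lambda,0)\ge0$ means $F(\pi)\ge\lambda$. We have
$$k\,\psi_{t+2s}(z')\ge e^{s}\psi_t(z)\qquad\text{if }z'\ge z\text{ and }e^{-s}\le k\le e^s. \tag{8}$$

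Suppose that $\pi'$ arises from $\pi$ by splitting, moving and reweighting atoms. Suppose also that on each part $g$ changes by at most $a$, and the product of mass and likelihood changes, before normalization, by a factor in $[e^{-s},e^s]$. Summing (8) over the parts gives
$$\Phi(\pi;\lambda,t)\ge0\quad\Longrightarrow\quad\Phi(\pi';\lambda-a,t+2s)\ge0. \tag{9}$$

The next result says that an advantage $e^{n\delta}$ given to the favourable atoms can be turned into an equal handicap, at a cost independent of $n$.

PROPOSITION. *Assume C1. There is $w>0$, depending only on $H$ and $\alpha$, and for every $c\in(0,1]$ there are $K_1,\delta_0>0$, depending only on $H,\alpha,c$, such that the following holds under C2 and C3. Let $0<\delta\le\delta_0$, and let $\pi$ be discrete with*
$$\Delta(\pi,\alpha)\le\delta,\qquad\Phi(\pi;\lambda,n\delta)\ge0 .$$
*Then, whenever $\|\beta-\alpha\|\le\delta$, there is a discrete $\pi'\in\Gamma(\beta)$ with*
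$$\Phi\big(\pi';\lambda-K_1\delta\Lambda(\delta),-n\delta\big)\ge0 .$$

PROOF. *Step 1: priors that avoid the peak.* By Lemma 2(a), $\Omega$ contains a closed ball of some radius $3\sigma>0$ about $\alpha$. Choose $w\le\sigma/M$, no longer than any side of a piece.

If $n>1/c$, L2 shows that $S_0=\{u\ge3cn\}$ is $w$-dense. Any discrete prior can then be moved onto $S_0$ with a change of at most $\sigma$ in $\int H\,d\pi$. By Lemma 1, $\Gamma(\beta')$ contains a discrete prior on $S_0$ whenever $\|\beta'-\alpha\|\le\sigma$.

Choose $q\in(0,1/2]$ and $\delta_0$ so small that $\beta'=(\beta-qH(\theta))/(1-q)$ is within $\sigma$ of $\alpha$ for all $\theta$ and all $\|\beta-\alpha\|\le\delta_0$. For such $\theta$ and $\beta$, and for $n>1/c$,
$$\Gamma(\beta)\text{ contains a discrete prior made of mass }q\text{ at }\theta\text{ and mass }1-q\text{ on }S_0. \tag{10}$$

*Step 2: constants.* Take $r,B$ from Lemma 3, and put $b=B(M+2)$ and $E=2+4b$. Choose $R\ge1$ such that
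$$e^{cRx}\ge4R\,e^{(E+1)x}\qquad(x\ge1). \tag{11}$$
Choose $n_0>R/c$ such that $2qe^{cx}\ge x$ for all $x\ge n_0$. Decrease $\delta_0$ so that $\delta_0\le1/e$, $(M+2)\delta_0\le r$ and $n_0\delta_0\Lambda(\delta_0)\le1$. Write
$$\Lambda=\Lambda(\delta),\quad\tau=n\delta,\quad T=\max(1,\tau),\quad\rho=R\Lambda T/n,\quad\varepsilon=2e^En_0\delta\Lambda .$$
Then $\Lambda\ge1$, $n_0\delta\Lambda\le1$ and $\delta<c$.

The hypothesis on $\Phi$ implies $\lambda\le\max g$. If $\lambda<\min g$, replace it by $\min g$. This preserves the hypothesis and strengthens the conclusion. We may thus assume $|g-\lambda|\le1$.

*Step 3: deficient atoms.* Call an atom $\theta$ of $\pi$ *deficient* if $z=g(\theta)-\lambda$ is positive and $z+\varepsilon<e^{E\tau}z$. We claim that, for any deficient atom,
$$n\ge n_0\Lambda,\qquad\rho\le c,\qquad z+\varepsilon\ge2\rho. \tag{12}$$
If $\tau\ge1$, then $n\ge1/\delta\ge n_0\Lambda$ and $\varepsilon\ge2R\Lambda\delta=2\rho$. If $\tau<1$, then $\varepsilon<(e^{E\tau}-1)z\le\tau e^Ez$, which gives $1\ge z>2n_0\Lambda/n\ge2\rho$. In both cases $\rho\le R/n_0<c$, and (12) follows. In particular, L2 and L3 are in force whenever a deficient atom exists.

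Suppose that some deficient atom $\theta$ has $u(\theta)<cn$. Take $\pi'$ from (10) and scale $l$ so that $\max l=1$. Since $z+\varepsilon\ge2\rho\ge2/n$ and $\tau\le cn$,
$$\Phi(\pi';\lambda-\varepsilon,-\tau)\ge q\,e^{-\tau}\frac2n\,e^{-cn}-e^{-3cn}\ge e^{-3cn}\Big(\frac{2qe^{cn}}n-1\Big)\ge0 .$$
This proves the assertion in that case. From now on, every deficient atom has $u\ge cn$.

*Step 4: moving towards the peak.* For each deficient atom $\theta$, take the point $\theta'$ given by L3 for the distance $\rho$. Move to it a fraction $\eta$ of the mass of $\theta$, where
$$\eta=\delta/\rho=\min(1,\tau)/R\ \text{ if $H$ is continuous},\qquad\eta=\delta=e^{-\Lambda}\ \text{ otherwise}.$$
Call the resulting prior $\pi_1$. The vector $\int H\,d\pi$ changes by at most $M\eta\rho$ in the first case and $M\eta$ in the second, hence by at most $M\delta$. Therefore
$$\Delta(\pi_1,\beta)\le(M+2)\delta. \tag{13}$$

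By (12), $g(\theta')-\lambda+\varepsilon\ge z+\varepsilon-\rho\ge z/2$. By L3, $l(\theta')\ge e^{cR\Lambda T}l(\theta)$. Compare the contribution of the two parts to $\int(g-\lambda+\varepsilon)^+l\,d\pi_1$ with that of the original atom to $\int(g-\lambda)^+l\,d\pi$. Their ratio is at least
$$1-\eta+\tfrac12\eta\,e^{cR\Lambda T}\ \ge\ 1+\tfrac14\eta\,e^{cR\Lambda T}\ \ge\ 1+\min(1,\tau)\,e^{ET}\ \ge\ e^{E\tau}.$$
Here we used (11) at $x=\Lambda T$, the inequality $(E+1)\Lambda T\ge ET+\Lambda$, and $\eta\ge\min(1,\tau)e^{-\Lambda}/R$.

For the other atoms with $z>0$, the ratio is at least $e^{E\tau}$ by definition. The integral of the negative part has not increased. Consequently
$$\Phi(\pi_1;\lambda-\varepsilon,\tau-E\tau)\ge\Phi(\pi;\lambda,\tau)\ge0. \tag{14}$$

*Step 5: restoring the conditions.* By (13) and Lemma 3, some $b\delta$-deformation $\pi'$ of $\pi_1$ lies in $\Gamma(\beta)$. On each part, $g$ changes by at most $b\delta$. The logarithm of the product of mass and likelihood changes by at most $(1+n)b\delta\le2b\tau$. By (9) and (14),
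$$\Phi(\pi';\lambda-\varepsilon-b\delta,\ \tau-E\tau+4b\tau)\ge0 .$$
The last argument equals $-\tau$. The assertion follows with $K_1=2e^En_0+b$. ∎

PROOF OF THEOREM 1. Take $w$ from the Proposition and $h_0=\delta_0/(2\max(A,M))$.

Consider first the upper bound. The solution of (2) satisfies
$$\sum_j(\overline g_j-U)(\underline l_j\nu_j^-+\overline l_j\nu_j^+)=0 .$$
Let $\pi$ give the centres $\theta_j$ masses proportional to $\nu_j$. Cells with $\nu_j>0$ are active. On them $g(\theta_j)\ge\overline g_j-Ah$, and $l(\theta_j)$ is within a factor $e^{Anh}$ of both $\underline l_j$ and $\overline l_j$. By (3) and (8),
$$\Delta(\pi,\alpha)\le Ah,\qquad\Phi(\pi;U-Ah,2Anh)\ge0 .$$
The Proposition, with $\delta=2Ah$ and $\beta=\alpha$, gives
$$G^*(\alpha)\ge U-Ah-2AK_1h\Lambda(h). \tag{15}$$

For the lower bound, put $\delta=2Mh$ and $\lambda=G^*(\alpha)-K_1\delta\Lambda(\delta)$. Since $l>0$, compactness shows that $G^*(\alpha)$ is attained by a discrete prior. Apply the Proposition to that prior. For each $\beta$ with $\|\beta-\alpha\|\le\delta$ we obtain $\pi_\beta\in\Gamma(\beta)$ with $\Phi(\pi_\beta;\lambda,-n\delta)\ge0$.

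Move the atoms of $\pi_\beta$ by at most $h$, within their pieces, onto the set $S$ of (7). The new prior $\tilde\pi_\beta$ has $\Delta(\tilde\pi_\beta,\beta)\le\delta/2$. Since $2nh\le n\delta$, (9) gives $\Phi(\tilde\pi_\beta;\lambda-h,0)\ge0$.

The discrete priors on $S$ satisfying this last inequality form a convex set. By Lemma 1, one of them lies in $\Gamma(\alpha)$. Now (7) yields
$$V\ge G^*(\alpha)-h-2MK_1h\Lambda(h). \tag{16}$$
Inequalities (15) and (16) prove the first assertion. The second follows from (6). ∎

We note three consequences, under the same hypotheses on $\alpha$ and $l$.

First, the Proposition applied to optimal priors for $\alpha$ and for $\beta$ gives, under C2,
$$|G^*(\beta)-G^*(\alpha)|\le K_1\delta\Lambda(\delta),\qquad 0<\delta=\|\beta-\alpha\|\le\delta_0 .$$
The effect of an error in the elicited numbers is thus bounded independently of the sample size.

Second, the construction leading to (16) works with $S$ equal to the union of the interiors of the pieces, and any small $h$. So under C2 the value $G^*(\alpha)$ does not depend on our convention at the jumps of $H$.

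Third, posterior probabilities can be bounded. Let $g=I_C$ for a Borel set $C$, with $\overline g_j=1$ if $\Theta_j$ meets $C$ and $\overline g_j=0$ otherwise. Write $G^*[C]$ for the supremum of the posterior probability of $C$. For $0<\rho\le1$ put
$$C^\rho=\{\operatorname{dist}(\cdot,C)<\rho\},\qquad C_\rho=\{\operatorname{dist}(\cdot,\Theta\setminus C)\ge\rho\}.$$
Then, at the stages considered in Theorem 1,
$$G^*[C_\rho]-Kh\Lambda(h)/\rho\le V\le U\le G^*[C^\rho]+Kh\Lambda(h)/\rho .$$
For the right inequality, apply the proof of (15) to $g_1=(\rho-\operatorname{dist}(\cdot,C))^+\le\rho I_{C^\rho}$, using $g_1(\theta_j)\ge\rho\overline g_j-h$ on active cells. For the left one, construct the prior on $S$ for $g_2=\min(\rho,\operatorname{dist}(\cdot,\Theta\setminus C))$. Then use $\rho I_{C_\rho}\le g_2\le\rho I_C$ and (7), which requires no continuity of $g$.

**7. Arbitrary continuous likelihoods.** Without C1–C4, the same order holds on average over $\alpha$. The likelihood may now vanish and may have any number of modes, and $g$ may jump between pieces. In exchange, the extrema of $l$ on the cells must be available.

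THEOREM 2. *In the setting of Sections 2–4, let $\underline l_j$ and $\overline l_j$ be the minimum and maximum of $l$ on $\Theta_j$, and let $X$ contain points of $\Theta_j$ attaining them. Let $Q$ be a closed cube of side $r$ in the interior of $\Omega$. For $N$ beyond a threshold depending only on $H,Q,A$, we have $\overline G_N-\underline G_N\le e_N(\alpha)$ for all $\alpha\in Q$, where $e_N$ is measurable, is nonincreasing in $N$, and satisfies*
$$\frac1{r^m}\int_Qe_N(\alpha)\,d\alpha\le\Big(A+1+\frac{12\,m\max(A,M)}r\Big)\Big(\frac{2P}N\Big)^{1/d}.$$
*In particular, both bounds converge to $G^*(\alpha)$ for almost every $\alpha\in\Omega$.*

PROOF. At an interior point of $\Omega$, some feasible prior charges any prescribed point, as in Step 1 above. Hence $G^*$ takes values in $[\min g,\max g]$ there.

Put $h=h(N)$ and $\delta=3\max(A,M)h$. Take $N$ so large that $Q+[-\delta,\delta]^m$ lies in the interior of $\Omega$. Let $G^+(\alpha)$ and $G^-(\alpha)$ be the supremum and infimum of $G^*$ on $\alpha+(-\delta,\delta)^m$. They are semicontinuous functions of $\alpha$. Consider a stage whose active cells have sides at most $h$.

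Place the masses $\nu_j^-$ and $\nu_j^+$ at a minimizer and a maximizer of $l$ on $\Theta_j$, and normalize. The resulting prior has $F\ge U-Ah$. By (3) it belongs to some $\Gamma(\beta)$ with $\|\beta-\alpha\|\le Ah$. Thus $U\le G^+(\alpha)+Ah$.

Next let $\lambda<G^-(\alpha)$. For $\|\beta-\alpha\|\le2Mh$, choose a discrete $\pi\in\Gamma(\beta)$ with $\int(g-\lambda)l\,d\pi>0$. Each atom outside $S$ lies in an active cell. Move it to the grid point maximizing $l$ on that cell if $g>\lambda$ at the atom, and to the minimizing one otherwise. In both cases the new point $\theta'$ satisfies
$$(g(\theta')-\lambda+h)\,l(\theta')\ge(g(\theta)-\lambda)\,l(\theta).$$
The new prior $\tilde\pi$ is carried by $S$, and it has $\int(g-\lambda+h)l\,d\tilde\pi>0$ and $\Delta(\tilde\pi,\beta)\le Mh$. Lemma 1 and (7) give $V\ge\lambda-h$. We may therefore take
$$e_N=G^+-G^-+(A+1)h .$$

It remains to integrate. The set $C_\lambda=\{\beta\in\operatorname{int}\Omega:G^*(\beta)>\lambda\}$ is convex, because mixtures preserve the inequality $\int(g-\lambda)l\,d\pi>0$. If $G^-(\alpha)<\lambda<G^+(\alpha)$, then $\alpha$ belongs to the dilation of $C_\lambda$ by $(-\delta,\delta)^m$ but not to its erosion by that cube.

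Perform each of these two operations one coordinate at a time. All intermediate sets are convex, so each step changes a length of at most $2\delta$ on each line in its direction. The points $\alpha\in Q$ in question therefore have volume at most $4m\delta r^{m-1}$. Integration over $\lambda\in[\min g,\max g]$ gives
$$\int_Q(G^+-G^-)\,d\alpha\le4m\delta r^{m-1},$$
which is the stated bound. As $e_N$ decreases, it tends to zero almost everywhere on $Q$. Finally, countably many such cubes cover the interior of $\Omega$, and the boundary of $\Omega$ is a null set. ∎

**8. Examples.** We compare the two upper programs, and then examine the orders and the hypotheses of Theorem 1.

EXAMPLE 1. Let $t(\theta)$ be the mean of the coordinates of $\theta$. Take $l=e^{nt}$, $g=-t$ and the single condition $\int(-t)\,d\pi\le-1/2$. The only stationary point is $(1,\dots,1)$, where $t\ne1/2$, so C1 holds. Lemma 4 applies with $\kappa=1$. Since $t$ and $e^{nt}$ have nonnegative covariance under any prior, $G^*=-1/2$.

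In program (4), all the mass may be placed on any one cell meeting $\{t\ge1/2\}$. This gives an objective of at least $-\underline l_j/\overline l_j\ge-e^{-nh_j/d}$. For (4) to be within $1/4$ of $G^*$, each such cell must have $h_j\le d\log4/n$. These cells cover a set of volume $1/2$, so any partition achieving this accuracy has at least
$$\tfrac12\,\big(n/(d\log4)\big)^d$$
cells. By Theorem 1, program (2) reaches accuracy $\varepsilon$ with $O(\varepsilon^{-d})$ cells for all $n$.

The order $h$ is attained in this example. Take $d=1$, a uniform dyadic partition of mesh $h\le1/2$, and let $X$ consist of the centres. A feasible prior on $X$ has mass at least $h/2$ to the right of $1/2$. Its posterior mass on the left is then at most $2e^{-nh}/h$. Hence
$$G^*-V\ge h/2-2e^{-nh}/h,$$
and the right side tends to $h/2$ as $n\to\infty$.

The exponent $1/d$ cannot be improved by a deterministic method that knows $g$ only through its values. With constant $l$ and no effective constraint, $G^*=\max g$. By the classical argument (Novak, 1988), $N$ values cannot distinguish $g=0$ from a tent of height of order $N^{-1/d}$ on an unvisited cube.

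EXAMPLE 2. The factor $\log(1/h)$ is needed when $H$ jumps. For convenience take $\Theta=[-1,1]$, which changes only constants. The conditions are $\int H_1\,d\pi\le-1/2$ and $\int H_2\,d\pi\le1/4$, with the functions of Table I.

TABLE I. *The functions of Example 2*

| piece | $H_1$ | $H_2$ | $g$ |
|---|---|---|---|
| $[-1,0]$ | $-1$ | $-\theta$ | $-1/2$ |
| $[0,1/2]$ | $0$ | $1$ | $\theta-1/2$ |
| $[1/2,1]$ | $0$ | $0$ | $0$ |

Every feasible prior charges the first piece, where $y\cdot(H-\alpha)=-y_1/2+y_2(|\theta|-1/4)$. If $y_2=0$, this function does not vanish. If $y_2>0$, its only stationary point is $0$, where it is negative. So $\alpha$ is regular.

Let $n$ be a large power of two, and put
$$a=\frac{\log n}n,\qquad k=\frac a{1/2-a},\qquad x=-\frac{\log k}{2n},\qquad l(\theta)=e^{n(1/2-x)-n|\theta-x|}.$$
Here $u=n|\theta-x|$, so L1–L3 hold with $c=w/6$. With $y=(2a+an/2,\ an)$ we claim that $(g+a)l\le y\cdot(H-\alpha)$.

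- On the first piece this reads $-ae^{-n(|\theta|-1/2)}\le-a+an(|\theta|-1/2)$, which holds by convexity.
- On the second piece the left side is at most $\max_z(a-z)e^{nz}=1/e$, and the right side is $a+\log n$.
- On the third piece the left side is at most $a$, and the right side equals $a$.

Integration gives $G^*\le-a$.

Now use the uniform partition of mesh $h=1/n$, with exact ranges. In (2), put equal masses on $[-1/2-h,-1/2]$, with its lower likelihood $k/e$, and on $[1/2,1/2+h]$, with its upper likelihood $1$. After scaling this is feasible, and it gives $U\ge-k/(2e)\ge-a/2$ for large $n$. Thus
$$U-G^*\ge\tfrac12\,h\log(1/h).$$

EXAMPLE 3. None of C1, L2 and L3 can simply be omitted. Let $d=m=p=1$, and take a uniform dyadic partition of small mesh $h$. Use the bounds $\underline H_j=\min_{\Theta_j}H-h$, which (1) allows. Then $U\ge G^*(\alpha+h)$. In each case below, as $n\to\infty$, the difference $G^*(\alpha+h)-G^*(\alpha)$ stays above a positive constant independent of $h$.

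(a) *A singular interior value.* Let $H$ equal $0,1,-1$ on $[0,\frac14]$, $[\frac14,\frac34]$, $[\frac34,1]$ respectively. Take $\alpha=0$, $l=e^{n\theta}$ and $g=(\frac14-|\theta-\frac12|)^+$. A feasible prior has at least as much mass on the third piece as on the second. Since $gl\le e^{3n/4}/n$, we get $G^*(0)\le1/n$. The prior with mass $h$ at $1/2$ and the rest at $0$ shows that $G^*(h)\to1/4$.

(b) *A flat top.* Let $H=|\theta-\frac12|$ and $\alpha=\frac14$, which is regular. Take $u=n(\frac14-\theta)^+$, which satisfies L1 and L3, and $g=\theta$. Then $(g-\frac34)l\le H-\frac14$ for $l=e^{-u}$, so $G^*(\frac14)\le\frac34$. The prior with mass $h$ at $1$ and the rest at $\frac14-\frac h2$ lies in $\Gamma(\frac14+h)$, and has $F\to1$.

(c) *A second mode.* Keep $H$ and $\alpha$ as in (b). Take $u=n\min(|\theta-\frac12|,\frac54-\theta)$, which satisfies L1 and L2, and $g=(\theta-\frac78)^+$. The prior used in (b) has $F\to1/8$.

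On the other hand, let $\pi\in\Gamma(\frac14)$ give mass $q$ to $[\frac78,1]$. Then $q\le\frac23$, and the conditional mean of $H$ elsewhere is at most $\frac14-\frac q8$. Since $l=e^{-u}\ge e^{-nH}$, Jensen's inequality gives $\int l\,d\pi\ge\frac13e^{-n/4+nq/8}$. Also $\int gl\,d\pi\le\frac q8e^{-n/4}$. Hence $F(\pi)\le\frac38qe^{-nq/8}\le3/n$.

**9. Conclusions.** For regular moment classes on a cube, Lipschitz functions of interest and peaked likelihoods, the number of cells needed for a guaranteed robust bound can be bounded independently of the data and the sample size. For any continuous likelihood with known extrema on the cells, the width of the bracket has a likelihood-free bound on average over interior moment values.

These results count stages and cells in exact arithmetic. They do not address the scaling of the linear programs in floating point, and for a single smooth likelihood faster rates may be possible. Unbounded parameter spaces and $\epsilon$-contamination classes are not covered by Theorem 1.

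## REFERENCES

BETRÒ, B. (2009). Numerical treatment of Bayesian robustness problems. *Internat. J. Approx. Reason.* **50**, 279–288.

BETRÒ, B. and GUGLIELMI, A. (1996). Numerical robust Bayesian analysis under generalized moment conditions (with discussion). In *Bayesian Robustness*, IMS Lecture Notes–Monograph Series **29**.

BETRÒ, B. and GUGLIELMI, A. (2000). Methods for global prior robustness under generalized moment conditions. In *Robust Bayesian Analysis* (D. Ríos Insua and F. Ruggeri, eds.). Springer, New York.

BETRÒ, B., MĘCZARSKI, M. and RUGGERI, F. (1994). Robust Bayesian analysis under generalized moments conditions. *J. Statist. Plann. Inference* **41**, 257–266.

CHARNES, A. and COOPER, W.W. (1962). Programming with linear fractional functionals. *Naval Res. Logist. Quart.* **9**, 181–186.

DI DIO, P.J. and SCHMÜDGEN, K. (2018). The multidimensional truncated moment problem: Carathéodory numbers. *J. Math. Anal. Appl.* **461**, 1606–1638.

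FLINTH, A., DE GOURNAY, F. and WEISS, P. (2023). Grid is good: adaptive refinement algorithms for off-the-grid total variation minimization. arXiv:2301.07555.

HU, H. (1990). A one-phase algorithm for semi-infinite linear programming. *Math. Program.* **46**, 85–103.

MORENO, E. and CANO, J.A. (1991). Robust Bayesian analysis with $\epsilon$-contaminations partially known. *J. Roy. Statist. Soc. Ser. B* **53**, 143–155.

NOVAK, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Math. **1349**. Springer, Berlin.

OWHADI, H., SCOVEL, C. and SULLIVAN, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Stat.* **9**, 1–79.

RÅDSTRÖM, H. (1952). An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* **3**, 165–169.

ROBINSON, S.M. (1976). Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13**, 497–513.

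SALAKO, K. and MUHAMMAD, R.T. (2026). Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315.

SARD, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* **48**, 883–890.

SPRUNGK, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* **36**, 055015.

STILL, G. (2001). Discretization in semi-infinite programming: the rate of convergence. *Math. Program.* **91**, 53–69.
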